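# A Short Proof of the Rate Bound for Regression Coefficients in Heteroskedastic Binary Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the theorem of Khan (2011) that the coefficients of a heteroskedastic probit model cannot be estimated faster than $n^{-p/(2p+1)}$. The model has $k\ge2$ regressors, and its choice probability lies in a weighted Hölder ball of order $p>k/2$. The radius may be any number above the threshold at which the model becomes nonempty. The proof tilts the decision boundary by a small change of variables and applies one Hellinger estimate. It also gives the bound locally, with a known regressor distribution, wherever the Hölder constraint is slack and the regressors satisfy a support condition or a moment and smoothness condition.

**JEL Classification:** C13, C14, C25

**Key Words:** binary response, heteroskedastic probit, minimax rates, Hellinger distance.

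## 1 Model and Bound on the Rate of Convergence

Chamberlain (1986) showed that the parametric rate is out of reach in binary response models with a conditional median restriction. Horowitz (1993) found the optimal rate when smoothness is imposed near the decision boundary. Khan (2011) obtained the same bound for a heteroskedastic probit model with a globally smooth choice probability. His argument establishes local asymptotic normality along a sequence of scale functions and then invokes Proposition 1 of Horowitz (1993). The scale functions are continuous splines. Their higher smoothness, and the case of unbounded regressors, are treated in remarks.

The proof given here composes the true choice probability with a map that is close to the identity and moves points only in a thin wedge around the decision boundary. The chain rule keeps the new function in the Hölder ball. A tilt of size $h^p$ in a wedge of width $h$ costs $O(h^{2p+1})$ in squared Hellinger distance, and this gives the rate. No likelihood expansion, central limit theorem or cited lower bound is needed.

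The ingredients have precedents. Localizing near the boundary at the scale $n^{-1/(2p+1)}$ comes from Horowitz (1993) and Khan (2011). The passage from Hellinger distance to rates is that of Le Cam (1973) and Donoho and Liu (1991), and the grid of alternatives follows Stone (1980). Maps close to the identity are a familiar source of alternatives in manifold estimation; see Aamari and Levrard (2019). For binary responses, Mukherjee, Banerjee and Ritov (2019) derive cube-root bounds from Assouad's lemma. Feng, Ning and Zhao (2019) obtain the exponent $p/(2p+1)$ in a different model, in which smoothness is imposed on a regressor density conditional on the response and the other covariates.

We first fix notation. Write $x=(\tilde x',x_k)'\in\mathbb R^k$ with $k\ge2$, and let $e_1,\dots,e_k$ be the coordinate vectors. Coefficient vectors are normalized by $\beta_k=1$. With $|\cdot|$ the Euclidean norm, put
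$$\langle x\rangle=(1+|x|^2)^{1/2},\qquad \rho(x)=\langle x\rangle^{-w_1}.$$
Write $p=m+\alpha$, where $m$ is the integer part of $p$. For functions on $\mathbb R^k$ define¹
$$[\varphi]_\alpha=\sup_{x\ne\bar x}\frac{|\varphi(x)-\varphi(\bar x)|}{|x-\bar x|^\alpha},\qquad \|\varphi\|_{\Lambda^p}=\sup|\varphi|+\max_{|\nu|=m}[\partial^\nu\varphi]_\alpha .$$

The constants $p>k/2$, $w_1>0$, $w_2\ge w_1+p$ and $c$ are given. In particular $p>1$. Khan's model $\mathcal M$ consists of the triples $(\beta,\sigma,F)$ satisfying the following conditions.

**OR1** The data are $n$ independent copies of $(y,x)$, where $x\sim F$ and $y=I[x'\beta-\sigma(x)\epsilon\ge0]$. Here $\sigma>0$, and $\epsilon$ is standard normal and independent of $x$.

**OR2** No proper linear subspace contains the support of $F$. Given $\tilde x$, the regressor $x_k$ has an everywhere positive Lebesgue density.

**OR3** On an interval around $z=0$, the density $f(z|\tilde x)$ of $x'\beta$ given $\tilde x$ has a continuous $z$-derivative, bounded uniformly in $z$ and $\tilde x$.

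**OR4** The choice probability $P(x)=\Phi(x'\beta/\sigma(x))$ satisfies $\|\rho P\|_{\Lambda^p}\le c$.

**OR5** $E\langle x\rangle^{2w_2}<\infty$.

Some convention on $c$ is needed, because $\mathcal M$ is empty when $c$ is below $c_*=\inf_{\beta,\sigma}\|\rho P\|_{\Lambda^p}$. The choice $\sigma(x)=\langle x\rangle$ shows that $c_*$ is finite. We allow every $c>c_*$.

Let $r_n=n^{-p/(2p+1)}$. For a class $\mathcal C\subseteq\mathcal M$, put
$$R_n(a)=\inf_{\hat\beta}\ \sup_{(\beta,\sigma,F)\in\mathcal C}\Pr\big(|\hat\beta-\beta|>ar_n\big),$$
where the infimum is over all estimators. Following Stone (1980), $r_n$ is an *upper bound on the rate of convergence* over $\mathcal C$ if
$$\liminf_{n\to\infty}R_n(a)>0\ \text{ for every }a>0,\qquad\text{and}\qquad \lim_{a\downarrow0}\ \liminf_{n\to\infty}R_n(a)=1. \tag{1.1}$$

Khan's argument is carried out around a given member of the model, so we also state a local result. Call $(\beta_0,\sigma_0,F)\in\mathcal M$, with choice probability $P_0$, *regular* if the inequality in OR4 is strict and either

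- (a) $\tilde x$ is bounded, or
- (b) the interval in OR3 is the whole line and $E|\tilde x|^{(2p+1)(1+w_1)}<\infty$.

Let $\mathcal M_\delta$ consist of the members of $\mathcal M$ that have this same $F$ and satisfy $|\beta-\beta_0|\le\delta$ and $|P(x)-P_0(x)|\le\delta\langle x\rangle^{1+w_1}$ for all $x$. The following theorem is proved in the appendix.

**Theorem 1.1** *Let $k\ge2$ and $c>c_*$. Then $n^{-p/(2p+1)}$ is an upper bound on the rate of convergence for estimating $\beta$ over the model $\mathcal M$ defined by OR1–OR5. The same is true over $\mathcal M_\delta$, for every regular member and every $\delta>0$.*

The first assertion is Khan's theorem, and it does not assume (a) or (b). Like his result, it bounds the rate and does not assert that the bound is attained.

The second assertion matters because OR1–OR5 permit arbitrarily weak signals. Take normal regressors and $\sigma(x)=L\langle x\rangle$, and let $L\to\infty$. For every $\beta$, the function $P-\frac12$ and each of its derivatives tend to zero uniformly. If $c>\frac12\|\rho\|_{\Lambda^p}$, these triples eventually belong to $\mathcal M$, and their sample laws converge in total variation to a limit free of $\beta$. For such $c$, therefore, $R_n(a)=1$ over $\mathcal M$, for a reason unrelated to $p$.

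Our proof makes no use of this degeneracy. Its scale functions are rearrangements of $\sigma_0$ multiplied by factors tending uniformly to one. The local bound thus survives any known upper and lower bounds on $\sigma$ that $\sigma_0$ satisfies with a uniform margin.

¹ For integer $p$, the proof also covers the convention $m=p-1$, $\alpha=1$. It also applies on a domain $U\times\mathbb R$, with $U$ a rectangle with nonempty interior, since the change of variables moves only $x_k$. Normal regressors are then conditioned to lie in that domain.

## A Appendix

### A.1 Proof of Theorem 1.1

Since $c>c_*$, some pair $(\beta,\sigma)$ satisfies OR4 strictly, and with standard normal regressors it is a regular member. It therefore suffices to prove the second assertion. Fix any regular member $(\beta_0,\sigma_0,F)$ and write $z=x'\beta_0$.

**Step 1: tilting the boundary.** Let $K:\mathbb R\to[0,1]$ be infinitely differentiable, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. For small $t>0$ define $h$ by $t=\eta h^p$, where the constant $\eta\in(0,1]$ is chosen in Step 2. Put
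$$v(x)=t\,x_1K\Big(\frac{z}{h\langle x\rangle}\Big),\qquad T(x)=x+v(x)e_k,\qquad P_t=P_0\circ T,\qquad \beta_t=\beta_0+te_1. \tag{A.1}$$

Compare $x'\beta_t=z+tx_1$ with $T(x)'\beta_0=z+v(x)$. They are equal if $|z|\le h\langle x\rangle/2$. Otherwise each differs from $z$ by at most $t\langle x\rangle\le2h^{p-1}|z|$. Hence $x'\beta_t=\lambda(x)\,T(x)'\beta_0$, with $\lambda\to1$ uniformly as $h\to0$. For small $h$, the scale function $\sigma_t=\lambda\cdot(\sigma_0\circ T)$ is positive, and
$$P_t(x)=\Phi\big(x'\beta_t/\sigma_t(x)\big).$$

Thus $(\beta_t,\sigma_t,F)$ satisfies OR1. Conditions OR2 and OR5 involve only $F$. The conditional density of $x'\beta_t$ is $f(\,\cdot-tx_1|\tilde x)$, so OR3 holds for small $t$ in both cases (a) and (b).

**Step 2: staying in the Hölder ball.** Constants in this step do not depend on $\eta$ or $h$. Put $\psi=\rho P_0$, $u=x/\langle x\rangle$ and $s=tu_1K(u'\beta_0/h)$. Then
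$$v=\langle x\rangle s,\qquad \rho P_t=(1+\kappa)\,(\psi\circ T),\qquad\text{where }\ 1+\kappa=\frac{\rho}{\rho\circ T}=(1+2u_ks+s^2)^{w_1/2}.$$
Derivatives of order $j$ are $O(\langle x\rangle^{-j})$ for $u$, and hence $O(th^{-j}\langle x\rangle^{-j})$ for $s$. They are therefore $O(th^{-j})$ for $\kappa$ when $j\ge0$, and for $v$ when $j\ge1$.

Let $\varphi$ be a derivative of $\kappa$ of order $0,\dots,m$, or of $v$ of order $1,\dots,m$. These bounds give $|\varphi|\le Cth^{-m}\le C\eta$ and
$$|\varphi(x)-\varphi(\bar x)|\le Cth^{-m}\min\{1,|x-\bar x|/h\}\le C\eta\,|x-\bar x|^\alpha .$$
So $|\varphi|_\alpha\le C\eta$ in the submultiplicative norm $|\varphi|_\alpha=\sup|\varphi|+[\varphi]_\alpha$. In particular $T$ is $(1+C\eta)$-Lipschitz, and composition with $T$ multiplies $[\,\cdot\,]_\alpha$ by at most $1+C\eta$.

Also $|\partial^\mu\psi|_\alpha<\infty$ for all $|\mu|\le m$. Indeed, OR4 bounds the degree $m$ Taylor polynomial of $\psi$ at each point on the unit ball around that point, uniformly, and so bounds its coefficients.

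By the chain and product rules, for $|\nu|\le m$ the difference $\partial^\nu(\rho P_t)-(\partial^\nu\psi)\circ T$ is a finite sum of products. Each product consists of one factor $(\partial^\mu\psi)\circ T$ with $|\mu|\le m$ and one or more of the functions $\varphi$. The difference thus has $|\cdot|_\alpha$-norm at most $C\eta$. Taking $\nu=0$ and $|\nu|=m$ yields
$$\|\rho P_t\|_{\Lambda^p}\le\|\rho P_0\|_{\Lambda^p}+C\eta. \tag{A.2}$$
Fix $\eta$ so that the right side is at most $c$. Then OR4 holds.

**Step 3: the Hellinger distance.** Outside the wedge $W=\{|z|\le h\langle x\rangle\}$ we have $P_t=P_0$. On $W$ we have $|x_k|\le h\langle x\rangle+|\beta_0||\tilde x|$, so $\langle x\rangle\le C\langle\tilde x\rangle$ when $h\le\frac12$. Moreover $|\nabla P_0|=|\nabla(\psi/\rho)|\le C\langle x\rangle^{w_1}$ and $P_0(x-ze_k)=\frac12$. With $b=C\langle\tilde x\rangle^{1+w_1}$, the mean value theorem gives
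$$|P_t-P_0|\le tb\quad\text{and}\quad|P_0-\tfrac12|\le hb\qquad\text{on }W. \tag{A.3}$$
In particular $(\beta_t,\sigma_t,F)\in\mathcal M_\delta$ for small $t$.

On the interval in OR3 the density $f$ is uniformly bounded, because its derivative is bounded and its integral is at most one. In both cases (a) and (b) it follows that $\Pr(W|\tilde x)\le Ch\langle\tilde x\rangle\le Chb$ for small $h$. In both cases we also have $Eb^{2p+1}<\infty$.

Let $Q_t$ be the law of one observation, and let $H_t^2=\int(\sqrt{dQ_t}-\sqrt{dQ_0})^2$. Given $x$, the squared Hellinger distance between the two Bernoulli laws is at most
$$\min\Big\{2,\ \frac{(P_t-P_0)^2}{P_0(1-P_0)}\Big\}.$$
Split according to whether $hb\le\frac14$, and use (A.3), Markov's inequality and $2p+1>3$:
$$H_t^2\le6t^2E[b^2I_W]+2\Pr(hb>\tfrac14)\le Ct^2h\,Eb^3+Ch^{2p+1}Eb^{2p+1}\le C_0\,t^{2+1/p}. \tag{A.4}$$

**Step 4: the rate.** Fix $a>0$ and an integer $J\ge1$, and put $t_j=3jar_n$ for $j=0,\dots,J$. Since $r_n^{2+1/p}=1/n$, (A.4) gives $H_{t_j}^2\le B/n$ for large $n$, where $B=C_0(3Ja)^{2+1/p}$.

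By the Cauchy–Schwarz inequality, two laws with affinity $A=\int\sqrt{dQ\,dQ'}$ differ on any event by at most $\sqrt{1-A^2}$. The affinity of the sample laws $Q_t^n$ and $Q_0^n$ is $(1-H_t^2/2)^n$. So $Q_{t_j}^n$ and $Q_0^n$ differ on any event by at most
$$d_n=\sqrt{1-\big(1-\tfrac{B}{2n}\big)^{2n}}\ \longrightarrow\ \sqrt{1-e^{-B}}.$$

For any estimator, the events $D_j=\{|\hat\beta-\beta_{t_j}|\le ar_n\}$ are disjoint. Hence
$$\sum_{j=0}^JQ_{t_j}^n(D_j)\le\sum_{j=0}^JQ_0^n(D_j)+Jd_n\le1+Jd_n .$$
Some term on the left is at most $(1+Jd_n)/(J+1)$. Therefore, over $\mathcal M_\delta$,
$$\liminf_{n\to\infty}R_n(a)\ge\frac{J}{J+1}\Big(1-\sqrt{1-e^{-B}}\Big). \tag{A.5}$$
The right side is positive for every $a>0$. It tends to one if we let first $a\downarrow0$ and then $J\to\infty$. This proves both parts of (1.1). ∎
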